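# A convolution theorem for absolutely regular empirical processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $Z_n$ be the normalized empirical measure of a strictly stationary, absolutely regular sequence. We ask how much smaller $Z_n$ can be than it is for independent observations, when no rate of mixing is assumed. Take $d$ functions with values in $[0,1]$, with disjoint supports of probability $O(1/d)$ and second moments of order $1/d$. If $d=o(n)$ and $d\ge\log n\,(\log\log n)^{13}$, we prove that the empirical distribution of the $d$ numbers $Z_n(f)/\|f\|_2$ asymptotically has the standard normal law as a convolution factor. This can fail when $d=o(\log n/(\log\log n)^3)$.

We give two applications. Consider the uniform law on $[0,1]$ and the class of functions with a given regular modulus of continuity $\omega$. The entropy condition of Doukhan, Massart and Rio is then necessary for the uniform central limit theorem, for each sequence with summable mixing coefficients. Without summability, some absolutely regular sequence obeys the uniform central limit theorem (with a possibly degenerate limit) if and only if $\int_{1/n}^{1/\log n}\omega(t)t^{-3/2}dt\to0$. For the uniform law on the square, every stationary absolutely regular sequence has quadratic matching cost at least $(1-o_P(1))\log n/(4\pi n)$, which is the independent value.

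*Key words:* Absolute regularity, empirical processes, lower bounds, entropy with bracketing, optimal matching.

## 1. INTRODUCTION

Consider a strictly stationary sequence $(\xi_i)_{i\in\mathbb Z}$ in a Polish space $\mathcal X$, with marginal law $P$. Put $P_n=n^{-1}\sum_{i=1}^n\delta_{\xi_i}$ and $Z_n=\sqrt n(P_n-P)$. We say that the uniform central limit theorem (CLT) holds over a class $\mathcal F$ if $Z_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process, possibly degenerate.

### Independent observations

For independent variables, upper bounds on $Z_n$ come from chaining, as in the bracketing theorem of Ossiander (1987). Lower bounds come from the fact that $Z_n$ looks like white noise on small disjoint sets. Adding the contributions of different scales shows that entropy conditions are necessary for Hölder type classes. It also produces the logarithm in the matching theorem of Ajtai, Komlós and Tusnády (1984), whose constant for the quadratic cost was found by Ambrosio, Stra and Trevisan (2019).

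### Weakly dependent observations

Let $\beta_k$ be the total variation distance between the law of $((\xi_i)_{i\le0},(\xi_i)_{i\ge k})$ and the product of its two marginals. The sequence is absolutely regular if $\beta_k\to0$. Doukhan, Massart and Rio (1995) introduced the norm $\|f\|_{2,\beta}=(\int_0^1\beta^{-1}(u)Q_f^2(u)\,du)^{1/2}$, where $Q_f$ is the inverse of the tail function of $|f(\xi_0)|$. They proved the uniform CLT for classes of functions of finite norm, when $\sum\beta_k<\infty$ and the entropy with bracketing satisfies

$$\int_0^1\sqrt{H_{[\,]}(u,\mathcal F,\|\cdot\|_{2,\beta})}\,du<\infty.\tag{1.1}$$

The limiting variance is $\Gamma(f,f)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(\xi_0),f(\xi_k))$.

Further upper bounds are due to Rio (1998), Radulović and Wegkamp (2017), and Deb and Mukherjee (2024). See also Viennet (1997) and McDonald, Shalizi and Schervish (2011) for density estimates, and Bobkov and Ledoux (2021) for matchings. When optimality is discussed in this literature, it is by exhibiting an unfavourable sequence, as in Doukhan, Massart and Rio (1994).

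The norm $\|\cdot\|_{2,\beta}$ dominates the $\mathcal L_2(P)$-norm, so (1.1) treats dependence purely as a cost. But covariances can be negative. Is (1.1) necessary for each individual sequence, or can a well chosen absolutely regular sequence obey the uniform CLT where independent observations do not?

Under $\sum\beta_k<\infty$, a covariance computation gives useful lower bounds. Without a rate, the covariance series may diverge, and the usual coupling of Berbee (1979) leaves too few independent blocks. The closest antecedent we know in that setting is Gaussian. By the Ibragimov–Solev criterion [Ibragimov and Rozanov (1978), Chapter IV], an absolutely regular Gaussian sequence has spectral density $|p|^2e^u$, with $p$ a trigonometric polynomial and $u\in H^{1/2}$. The correlations that act at successive dyadic time scales are therefore square summable.

We establish a form of this square summability for arbitrary absolutely regular sequences. It shows that dependence can equidistribute about $\log n$ cells better than chance, and no more. To our knowledge, this is the first lower bound of the independent size, with the exact constant, that holds under absolute regularity alone.

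## 2. STATEMENT OF RESULTS

Throughout, $G$ is a standard normal variable, $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, and $W_p$ is the Wasserstein distance of order $p$. The letters $C$ and $c$ denote positive constants, which are universal unless stated otherwise.

Let $\kappa\in]0,1]$. A *$(d,\kappa)$-system* is a family of measurable functions $f_1,\dots,f_d:\mathcal X\to[0,1]$ such that the sets $A_a=\{f_a>0\}$ are pairwise disjoint and

$$P(A_a)\le\frac1{\kappa d},\qquad \|f_a\|_2^2=P(f_a^2)\ge\frac\kappa d .$$

### The main result

THEOREM 1. – *Let $(\xi_i)$ be strictly stationary and absolutely regular, and fix $\kappa$. For each $n$, let $(f_a)$ be a $(d,\kappa)$-system, where $d=d_n$ satisfies*

$$d\ge\log n\,(\log\log n)^{13},\qquad d=o(n).\tag{2.1}$$

*Put $X_a=Z_n(f_a)/\|f_a\|_2$. Then, for every bounded Lipschitz function $\varphi$,*

$$\lim_{n\to\infty}\mathbb E\Big(\inf_{y\in\mathbb R}\mathbb E\varphi(G+y)-\frac1d\sum_{a=1}^d\varphi(X_a)\Big)_+=0.\tag{2.2}$$

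*Remarks.* – (a) Let $\mathcal K$ be the set of measures $N(0,1)*\nu$, where $\nu$ has mass at most one. It is convex and vaguely compact. By (2.2) and the Hahn–Banach theorem, every limit in distribution of $d^{-1}\sum_a\delta_{X_a}$, for the vague topology, lies a.s. in $\mathcal K$. This explains the name, which we borrow from Hájek (1970).

(b) If $\varphi$ is a nondecreasing function of $|x|$, the infimum in (2.2) is $\mathbb E\varphi(G)$.

(c) Since the sequence of systems is arbitrary, (2.2) is uniform over all systems with $d$ between two sequences that satisfy (2.1).

(d) Nonnegativity cannot be dropped. Concatenate, in a stationary way, independent words equal to $(U,-U)$ or to $(0)$ with probability $1/2$ each, where $U$ is uniform on $[-1,1]$. The sequence is absolutely regular, and $|Z_n(f)|\le2\|f\|_\infty/\sqrt n$ for every odd $f$.

The threshold in (2.1) is sharp up to powers of $\log\log n$. For a binary word $w$ of length $|w|$, let $h_w$ equal $1$ on the left half and $-1$ on the right half of the dyadic interval coded by $w$, and $0$ elsewhere. Put $d_n^*=\log n/(\log\log n)^3$.

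THEOREM 2. – *There is a strictly stationary, absolutely regular sequence with uniform marginal law on $[0,1]$ such that, for all $w$ and all $n\ge16$,*

$$2^{|w|}\,\mathbb EZ_n(h_w)^2\le C\min\big(1,\,2^{|w|}/d_n^*\big).$$

### Applications of Theorem 1

*1. Pearson's statistic.* – Let $\chi_n^2=d\sum_aZ_n(A_a)^2$ for a partition into $d$ equiprobable cells. Under the assumptions of Theorem 1, taking $\varphi(x)=x^2\wedge K$ with $K$ large gives $\chi_n^2\ge(1-o_P(1))d$.

For the sequence of Theorem 2 and $d=2^k$ dyadic cells, Parseval's identity gives $\mathbb E\chi_n^2=\sum_{|w|<k}2^{|w|}\mathbb EZ_n(h_w)^2\le Cd^2/d_n^*$. Hence $\chi_n^2/d\to0$ in probability, and (2.2) fails, as soon as $d=o(d_n^*)$. We do not know the exact power of $\log\log n$ at the threshold.

*2. Necessity of the entropy condition.* – Call $\omega:\,]0,1]\to]0,\infty[$ *regular* if, for some $\alpha>0$, $t^{-\alpha}\omega(t)$ is nondecreasing and $t^{\alpha-1}\omega(t)$ is nonincreasing. Let $\mathcal F_\omega$ be the class of functions on $[0,1]$ with $f(0)=0$ and $|f(x)-f(y)|\le\omega(|x-y|)$ for $x\ne y$.

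THEOREM 3. – *Let $P$ be uniform on $[0,1]$ and let $\omega$ be regular.*

(i) *For every strictly stationary sequence with marginal law $P$ and $\sum\beta_k<\infty$, the uniform CLT over $\mathcal F_\omega$ is equivalent to (1.1), and also to*

$$\int_0^1\omega(t)\,t^{-3/2}\,dt<\infty.\tag{2.3}$$

(ii) *The uniform CLT over $\mathcal F_\omega$ holds for some strictly stationary, absolutely regular sequence with marginal law $P$ if and only if*

$$\lim_{n\to\infty}\int_{1/n}^{1/\log n}\omega(t)\,t^{-3/2}\,dt=0.\tag{2.4}$$

*Under (2.4), the sequence of Theorem 2 satisfies $\mathbb E\sup_{\mathcal F_\omega}|Z_n|\to0$.*

Condition (2.4) is strictly weaker than (2.3). To see this, let $J_0=1$ and $J_k=2^{J_{k-1}}$, and put $\theta'_j=1/(kJ_k)$ for $J_{k-1}<j\le J_k$. Then take $\omega(2^{-j})=2^{-j/2}\sum_i2^{-|i-j|/4}\theta_i'$, interpolated by power functions.

So absolute regularity can overcome a divergent entropy integral, but only one that diverges more slowly than the number of iterations of the logarithm. For $\omega(t)=\sqrt t/\log(e^4/t)$, no stationary absolutely regular sequence with marginal law $P$ obeys the uniform CLT.

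*3. Optimal matching.*

THEOREM 4. – *Let $(\xi_i)$ be strictly stationary and absolutely regular, with uniform marginal law on $[0,1]^2$. For every $\varepsilon>0$, with probability tending to one,*

$$W_2^2(P_n,P)\ge(1-\varepsilon)\frac{\log n}{4\pi n}\qquad\text{and}\qquad W_1(P_n,P)\ge c\sqrt{\frac{\log n}n}.$$

For independent variables, $\mathbb EW_2^2(P_n,P)\sim\log n/(4\pi n)$ by Ambrosio, Stra and Trevisan (2019). Independence is thus asymptotically optimal among all these sequences, constant included.

Section 3 finds a Gaussian factor in blocks of length comparable to $d$. Section 4 carries it up to length $n$ and proves Theorem 1. Theorem 2 is proved in Section 5, and Theorems 3 and 4 in Section 6. Two lemmas are deferred to the appendix.

## 3. THE GAUSSIAN FACTOR OF A SHORT BLOCK

For a law $\mu$ on $\mathbb R$ with finite variance and for $v>0$, let

$$\Delta_v(\mu)=\inf\mathbb ER^2 .$$

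The infimum runs over all representations $X=\sqrt v\,G+N+R$, where $X$ has law $\mu$ and $N$ is square integrable and independent of $G$. Let $\psi(x)=x\log(e/x)$ on $[0,1]$ and $\psi(x)=1$ for $x\ge1$. This function is concave and nondecreasing.

LEMMA 1. – (a) *$\Delta_v\le v$, and $\Delta_v$ is convex and translation invariant. Multiplying $X$ by $\lambda$ and $v$ by $\lambda^2$ multiplies it by $\lambda^2$.*

(b) *$\Delta_{v+v'}(\mu*\mu')\le\Delta_v(\mu)+\Delta_{v'}(\mu')$.*

(c) *$\Delta_v(\mu')\le\Delta_v(\mu)+Cv\,\psi(\|\mu-\mu'\|)$.*

The proof is in Appendix A.

### Reduction to a finite alphabet

Attach to the $\xi_i$ independent uniform variables $U_i$ on $[0,1[$. This does not change the mixing coefficients. Put $\tilde f_a(x,u)=d^{-1}[df_a(x)+u]$, where $[\cdot]$ is the integer part.

The rounding errors are centered and independent given $(\xi_i)$. Hence $\mathbb EZ_n(\tilde f_a-f_a)^2\le(\kappa d)^{-2}P(f_a^2)$, and the second moment of $\tilde f_a$ is at least that of $f_a$. It is therefore enough to prove (2.2) when the $f_a$ take values in $\{0,1/d,\dots,1\}$ and

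$$X_a=Z_n(f_a)/s_a,\qquad \kappa/d\le s_a^2\le P(f_a^2).$$

We then replace $\xi_i$ by the vector $(f_a(\xi_i))_{a\le d}$, which can only decrease the mixing coefficients. In Sections 3 and 4, the $\xi_i$ thus take at most $d^2+1$ values.

Let $q=\lceil d/(\log d)^2\rceil$. Let $a_1,\dots,a_q$ be independent, uniform on $\{1,\dots,d\}$, and independent of $(\xi_i)$. They are held fixed in all conditional laws. For an interval of integers $I$ and $i\le q+1$, put

$$Y_a(I)=s_a^{-1}\sum_{k\in I}f_a(\xi_k),\qquad \mathcal H_i(I)=\sigma\big(f_{a_j}(\xi_k):k\in I,\ j<i\big).$$

LEMMA 2. – *Let $\varepsilon>0$. There are integers $B$ and $m$, depending only on $\varepsilon$, $\kappa$ and the original mixing coefficients, such that the following holds for $d$ large. If the length $\ell$ of $I$ is a multiple of $m$ lying in $[Bd,6Bd]$, then, for every $i\le q$,*

$$\mathbb E\,\Delta_\ell\big(\mathcal L(Y_{a_i}(I)\mid\mathcal H_i(I))\big)\le\varepsilon\ell .$$

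*Proof.* – We shall choose integers $r,B,g,m$ in this order. Terms $o(1)$ refer to $d\to\infty$ with these integers fixed. Take $I=]0,bm]$. For $l\le b$, let $V_l=(\xi_k:(l-1)m+g<k\le lm)$, and let $\pi$ be the common law of the $V_l$.

*Coupling.* Fix $a_1,\dots,a_{i-1}$, and let $\Theta$ be the array generating $\mathcal H_i(I)$. For each $k$, the vector $(f_{a_j}(\xi_k))_{j<i}$ is nonzero with probability at most $q/(\kappa d)$, and has at most $d^2$ nonzero values. Its entropy is $O(1/\log d)$, so $\operatorname{Ent}(\Theta)=o(b)$.

We combine Pinsker's inequality with the chain rule, as in Marton (1986):

$$\sum_l\mathbb E\|\mathcal L(V_l\mid V_1,\dots,V_{l-1},\Theta)-\pi\|\le b\beta_g+\sqrt{b\operatorname{Ent}(\Theta)/2}=b(\beta_g+o(1)).$$

Successive maximal couplings give variables $V_l^*$ with law $\pi$, independent of each other and of $\Theta$. The expected number of $l$ with $V_l\ne V_l^*$ is at most $b(\beta_g+o(1))$.

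Let $Y_a^*$ be the analogue of $Y_a(I)$ computed from the $V_l^*$. The supports are disjoint, so $Y_a(I)\ne Y_a^*$ for at most $bg+2m\#\{l:V_l\ne V_l^*\}$ indices $a$. Hence

$$\frac1d\sum_a\mathbb E\|\mathcal L(Y_a(I)\mid\Theta)-\mathcal L(Y_a^*)\|\le6B(g/m+2\beta_g)+o(1).$$

Now $a_i$ is uniform and independent of $(a_1,\dots,a_{i-1},\Theta)$. By Lemma 1(c) and Jensen's inequality, the expectation in the lemma, divided by $\ell$, is at most

$$\frac1{d\ell}\sum_a\Delta_\ell(\mathcal L(Y_a^*))+C\psi\big(6B(g/m+2\beta_g)\big)+o(1).\tag{3.1}$$

*Independent blocks.* The variable $s_aY_a^*$ is a sum of $b$ independent copies of $S=\sum_{g<k\le m}f_a(\xi_k)$. Call the block *crowded*, an event denoted by $E_a$, if it visits $A_a$ at two times at least $2r$ apart. Outside $E_a$ we have $S\le2r$.

Let $M_a$ be the number of visits of the block to $A_a$. On $E_a$, each visit has another one at a distance between $r$ and $m$. The definition of $\beta_r$, used once forwards and once backwards in time, gives

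$$\sum_a\mathbb E(M_a;E_a)\le2m\big(\beta_r+m/(\kappa d)\big).\tag{3.2}$$

Also $\mathbb P(E_a)\le m/(\kappa d)$.

Condition on the set of crowded blocks and on their sums. There remain $b'$ independent copies of $S^0$, which is $S$ conditioned on $E_a^c$. Put $v=b'\operatorname{Var}(S^0)/(\ell s_a^2)$.

By Rio (2009), a sum of independent variables bounded by $2r$ is within $W_2$-distance $Cr$ of the normal law with the same mean and variance. If $v\ge1$, we split this normal variable in two. If $v<1$, we dilate it, and use $(1-\sqrt v)^2\le1-v$. By convexity,

$$\ell^{-1}\Delta_\ell(\mathcal L(Y_a^*))\le\frac{Cr^2}{B\kappa}+2\,\mathbb E(1-v)_+ .$$

Since $f_a\ge0$, we have $S^2\ge\sum_kf_a^2(\xi_k)$, and therefore

$$\operatorname{Var}(S^0)\ge(m-g)s_a^2-\mathbb E(M_a;E_a)-O(d^{-2}).$$

Moreover $\mathbb E(1-b'/b)=\mathbb P(E_a)=o(1)$. With (3.2), the average over $a$ of $\mathbb E(1-v)_+$ is at most $g/m+2\beta_r/\kappa+o(1)$. Thus (3.1) is at most

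$$C\Big[\frac{\beta_r}\kappa+\frac{r^2}{B\kappa}+\frac gm+\psi\big(6B(g/m+2\beta_g)\big)\Big]+o(1).$$

It remains to choose $r$, $B$, $g$ and $m$ large, one after the other. ∎

## 4. PROOF OF THEOREM 1

We cut $[1,n]$ recursively and apply Lemma 1(b) at each cut. There are about $\log n$ levels. If the information across a cut were paid in full at each level, we would need $d\gg(\log n)^2$. We therefore condition on a small window around each cut, so that only the *increase* of information from the window to the whole interval is paid. These increases telescope. Since there is no rate of mixing, the cuts must also be placed at favourable times, which depend on the sample.

Fix $\varepsilon\in]0,1[$, and take $B$ and $m$ from Lemma 2. Let $\ell$ be the least multiple of $m$ with $\ell\ge Bd$, and put

$$T=[n/\ell],\qquad J=\lceil\log_2n\rceil,\qquad L=\lceil3\log_2J\rceil,\qquad I_{s,u}=\,]s\ell,u\ell].$$

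By (2.1), $T\to\infty$.

### Information across a cut

Let $\mathbb Q$ be the law under which $(\xi_k)_{k\le0}$ and $(\xi_k)_{k>0}$ are independent and keep their own laws. Let $\mathcal B_\rho=\sigma(\xi_k:-\rho<k\le\rho)$. For a $\sigma$-field $\mathcal B$ contained in some $\mathcal B_\rho$, let $h_{\mathcal B}$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal B$. It exists because the alphabet is finite.

Choose $g$ with $\beta_g\le\varepsilon$, and put

$$M_0=2(d^2+1)^g/\varepsilon,\qquad M=J^2M_0,\qquad \Omega_0=\{h_{\mathcal B_{2n}}\le M_0\}.$$

CLAIM 1. – $\mathbb P(\Omega_0^c)\le3\varepsilon$.

*Proof.* – Let $x,z,y$ be the words read on $]-2n,-g]$, $]-g,0]$ and $]0,2n]$. With obvious notation,

$$h_{\mathcal B_{2n}}=\frac{p(x,z,y)}{p(x,z)p(y)}\le\frac{p(x,y)}{p(x)p(y)}\cdot\frac1{p(z\mid x)}.$$

The first factor exceeds $2$ with probability at most $2\beta_g$. The second exceeds $(d^2+1)^g/\varepsilon$ with probability at most $\varepsilon$. ∎

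Let $\Phi(x)=x\log x$ on $[0,M]$, continued by its tangent beyond $M$. Put $K(\mathcal B)=\mathbb E_{\mathbb Q}\Phi(h_{\mathcal B})$. This quantity is nondecreasing in $\mathcal B$, and

$$0\le K(\mathcal B)\le1+\log M=O(\log d).\tag{4.1}$$

LEMMA 3. – *Let $\mathcal B_\rho\subset\mathcal G_1\subset\dots\subset\mathcal G_{q+1}\subset\mathcal B_{\rho'}$, with $\rho'\le2n$. Let $\tau_i$ be the total variation distance between $\mathbb P(\cdot\mid\mathcal G_i)$ and $\mathbb Q(\cdot\mid\mathcal G_i)$ on $\mathcal G_{i+1}$. Then*

$$\frac1q\sum_{i=1}^q\mathbb E(\tau_i;\Omega_0)\le\sqrt{\frac{2\,(K(\mathcal B_{\rho'})-K(\mathcal B_\rho))}q}+J^{-2}.$$

*Proof.* – The $h_i=h_{\mathcal G_i}$ form a $\mathbb Q$-martingale, and $\tau_i=\mathbb E_{\mathbb Q}((1-h_{i+1}/h_i)_+\mid\mathcal G_i)$ on $\{h_i>0\}$.

The quantity $\Phi(y)-\Phi(x)-\Phi'(x)(y-x)$ is always nonnegative. It is at least $(x-y)^2/(2x)$ when $y\le x\le M$. By Jensen's inequality,

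$$2\big(K(\mathcal G_{i+1})-K(\mathcal G_i)\big)\ge\mathbb E_{\mathbb Q}(h_i\tau_i^2;\,0<h_i\le M)=\mathbb E(\tau_i^2;\,h_i\le M).$$

On the other hand, $\mathbb P(\Omega_0,\,h_i>M)\le M_0\,\mathbb Q(h_i>M)\le J^{-2}$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

Let $\Omega_t$ and $\mathbb Q_t$ be the translates of $\Omega_0$ and $\mathbb Q$ to time $t\ell$. We call $t$ *good* if $\Omega_t$ occurs, and *bad* otherwise.

### Candidates and windows

Let $j\ge0$ satisfy $2^{j+2}\le T$. There are at most $J$ such levels. In each dyadic interval of integers $D=[k2^j,(k+1)2^j[$ contained in $[0,T]$, draw $L$ uniform points. All draws are independent of each other and of everything else. We call them the *candidates of level $j$*.

Let $\mathcal W$ be the union of the windows $I_{t-2^{j-L},\,t+2^{j-L}}$, over all candidates $t$ of all levels $j\ge L$. It is a union of blocks $I_{s,s+1}$, whose number is at most

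$$CTJL2^{-L}=o(T).\tag{4.2}$$

Let $\mathcal U$ denote the candidates together with $a_1,\dots,a_q$. With $\mathcal U$ held fixed, put

$$\mathcal G_i(I)=\mathcal H_i(I)\vee\sigma(\xi_k:k\in\mathcal W\cap I),\qquad \mu_i(I)=\mathcal L\big(Y_{a_i}(I)\mid\mathcal G_i(I)\big),$$

$$\delta(s,u)=\frac1{q\ell}\sum_{i=1}^q\Delta_{(u-s)\ell}\big(\mu_i(I_{s,u})\big).$$

Note that $\delta(s,u)\le u-s$.

Let $s<t<u$. Then $\mathcal G_i(I_{s,u})=\mathcal G_i(I_{s,t})\vee\mathcal G_i(I_{t,u})$. Under $\mathbb Q_t$, the conditional law of $Y_{a_i}(I_{s,u})$ given this $\sigma$-field is therefore $\mu_i(I_{s,t})*\mu_i(I_{t,u})$. Furthermore, $Y_{a_i}(I_{s,u})$ is $\mathcal G_{i+1}(I_{s,u})$-measurable.

Let $\tau(s,t,u)$ be the average of the $\tau_i$ of Lemma 3, for $\mathbb Q_t$ and the filtration $\mathcal G_i(I_{s,u})$. Lemma 1(b), Lemma 1(c) and the concavity of $\psi$ give

$$\delta(s,u)\le\delta(s,t)+\delta(t,u)+C(u-s)\,\psi(\tau(s,t,u)).\tag{4.3}$$

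This holds a.s. for all triples at once. We may thus use it for cuts that depend on the sample.

### The decomposition

Start from the node $(0,T)$. A node $(s,u)$ with $u-s\le3$ is *small* and is not cut.

For any other node, define its level $j$ by $2^{j+2}\le u-s<2^{j+3}$. The middle half of $[s,u]$ contains a dyadic interval of length $2^j$. Let $D$ be the first one. If $D$ contains a good candidate of level $j$, cut at the first such candidate $t$, and continue with $(s,t)$ and $(t,u)$. Otherwise the node is *abandoned*.

Iterating (4.3) yields

$$\mathbb E\delta(0,T)\le\mathbb E_1+\mathbb E_2+\mathbb E_3.$$

Here $\mathbb E_1$ and $\mathbb E_2$ are the expected sums of $\delta$ over the small nodes and the abandoned nodes. The term $\mathbb E_3$ is the expected sum of the last term of (4.3) over all cuts.

### Control of $\mathbb E_1$

By (4.2), the small nodes that meet $\mathcal W$ have total length $o(T)$. For the other small nodes, $\mathcal G_i=\mathcal H_i$. We bound their contribution by the sum, over *all* pairs with $u-s\le3$, of the quantity $\delta(s,u)$ computed with $\mathcal H_i$. Lemma 2 gives

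$$\mathbb E_1\le6\varepsilon T+o(T).$$

### Control of $\mathbb E_2$

The abandoned nodes have disjoint interiors. If at least half of the points of $D$ are bad, then $u-s$ is at most $16$ times the number of bad points in $D$. By Claim 1, such nodes contribute at most $48\varepsilon T$.

If more than half of the points of a dyadic interval $D$ are good, then, given $(\xi_i)$, its $L$ candidates are all bad with probability at most $2^{-L}$. Summing $2^{j+3}2^{-L}$ over all dyadic intervals of all levels gives $CTJ2^{-L}$. Hence

$$\mathbb E_2\le48\varepsilon T+o(T).$$

### Control of $\mathbb E_3$

Call $(s,t,u)$ *eligible at level $j$* if the following three conditions hold:

- $2^{j+2}\le u-s<2^{j+3}$;
- $t$ is a candidate of level $j$ in the middle half of $[s,u]$;
- each of $s,u$ is $0$, $T$, or a candidate of level at least $j$.

Eligibility depends only on $\mathcal U$. Levels do not increase along the recursion, so every cut that is made is an eligible triple with $t$ good.

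Put $K_j=K(\mathcal B_{2^j\ell})$ for $j\ge0$ and $K_j=0$ for $j<0$. For an eligible triple with $j\ge L$, the window around $t$ lies in $\mathcal W\cap I_{s,u}$. For $j<L$ we take $\rho=0$. In both cases, Lemma 3 and stationarity give

$$\mathbb E\big(\tau(s,t,u)\mathbf 1_{\Omega_t}\mid\mathcal U\big)\le x_j:=\sqrt{2(K_{j+3}-K_{j-L})/q}+J^{-2}.$$

Since $\psi$ is concave and $x_j\ge J^{-2}$, it follows that $\mathbb E(\psi(\tau)\mathbf 1_{\Omega_t}\mid\mathcal U)\le CLx_j$.

For a dyadic interval $D$ of length $2^j$, count the draws of level at least $j$ that fall within distance $2^{j+3}$ of $D$. This count is a sum of independent indicators, with mean at most $CL$. So the expected number of eligible triples of level $j$ with $t\in D$ is at most $CL^3$. The expected sum of $u-s$ over all eligible triples of level $j$ is then at most $CL^3T$.

Finally, $\sum_j(K_{j+3}-K_{j-L})\le(L+3)(1+\log M)$ by (4.1). The Cauchy–Schwarz inequality gives

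$$\mathbb E_3\le CTL^4\sum_jx_j\le CTL^4\Big(\sqrt{JL(1+\log M)/q}+J^{-1}\Big).$$

This is $o(T)$, because (2.1) implies $JL^9(\log d)^3/d\to0$.

### End of the proof of Theorem 1

We have shown that $\mathbb E\delta(0,T)\le54\varepsilon T+o(T)$. Put

$$X_a'=n^{-1/2}Y_a(I_{0,T})-\sqrt n\,P(f_a)/s_a .$$

By disjointness of the supports, $d^{-1}\sum_a|X_a-X_a'|\le\ell/\sqrt{\kappa nd}$, which tends to $0$.

Let $\varphi_i=\mathbb E(\varphi(X'_{a_i})\mid\mathcal U,\mathcal G_i(I_{0,T}))$. The variables $\varphi(X'_{a_i})-\varphi_i$ are bounded martingale differences. Also, given $(\xi_i)$, the $\varphi(X'_{a_i})$ are independent with mean $d^{-1}\sum_a\varphi(X'_a)$. Therefore

$$\mathbb E\Big|\frac1d\sum_a\varphi(X_a')-\frac1q\sum_i\varphi_i\Big|\le C\|\varphi\|_\infty\,q^{-1/2}.$$

By the definition of $\Delta$,

$$\varphi_i\ge\inf_y\mathbb E\varphi(G+y)-\operatorname{Lip}(\varphi)\Big(\sqrt{\Delta_{T\ell}(\mu_i(I_{0,T}))/n}+1-\sqrt{T\ell/n}\Big).$$

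Since $T\ell/n\to1$, the upper limit of the expectation in (2.2) is at most $\operatorname{Lip}(\varphi)\sqrt{54\varepsilon}$. Let $\varepsilon\to0$. ∎

## 5. AN ABSOLUTELY REGULAR SEQUENCE WITH SMALL FLUCTUATIONS

We write $\mathcal I$ for mutual information. The next lemma is proved in Appendix B.

LEMMA 4. – *Let $(m_l)_{l\ge1}$ be integers with $m_1\ge2$, $m_{l+1}\ge2m_l$ and $\sum2^l/m_l<\infty$. There is a stationary ergodic sequence of signs $(\eta_r)_{r\in\mathbb Z}$, with the same law as $(-\eta_r)$, that has the following properties.*

(a) *$\iota(g)=\mathcal I((\eta_r)_{r\le0};(\eta_r)_{r>g})$ decreases to $0$, and $\iota(0)\le C\sum_l2^l/m_l$.*

(b) *$\mathbb E(\eta_1+\dots+\eta_N)^2\le C\min(N,\,2^{-l}N+8^{m_l})$ for all $N\ge1$ and $l\ge1$.*

*Proof of Theorem 2.* – For each word $w$, with $|w|=j$, let $\eta^w$ be given by Lemma 4 with $m_l=2^{j+l}(j+l)^3$. Take these sequences independent. Then $\iota_w(0)\le C2^{-j}(j+1)^{-2}$, so that

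$$\sum_w\iota_w(0)<\infty.\tag{5.1}$$

We define the binary digits of the $\xi_i$ level by level, in the manner of the nested scrambling of Owen (1995). Suppose the first $j$ digits are defined. For $|w|=j$, list the times at which these digits spell $w$ as $\dots<t_0\le0<t_1<\dots$. By induction and ergodicity, there are a.s. infinitely many in both directions. The next digit of $\xi_{t_r}$ is $0$ if $\eta_r^w=1$, and $1$ otherwise.

Let $N_w(k)$ be the number of the $t_r$ in $[1,k]$. It depends only on the sequences attached to the strict prefixes of $w$. Shifting $(\xi_i)$ by $k$ amounts to shifting each $\eta^w$ by $N_w(k)$, and this preserves their joint law. Hence $(\xi_i)$ is stationary. The digits of $\xi_1$ are read from the independent fair signs $\eta_1^w$, so $\xi_1$ is uniform.

Put $\zeta^w=((\eta_r^w)_{r\le0},(\eta_r^w)_{r>N_w(k)})$. The past $(\xi_i)_{i\le0}$ is a function of the first components of the $\zeta^w$. The future $(\xi_i)_{i>k}$ is a function of their second components.

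Order the words by increasing length. Given the sequences attached to the earlier words, $\zeta^w$ has relative entropy $\iota_w(N_w(k))$ with respect to the product of the laws of $(\eta^w_r)_{r\le0}$ and $(\eta^w_r)_{r>0}$. The chain rule, convexity of relative entropy and Pinsker's inequality give

$$2\beta_{k+1}^2\le\mathcal I\big((\xi_i)_{i\le0};(\xi_i)_{i>k}\big)\le\sum_w\mathbb E\,\iota_w(N_w(k)).$$

This tends to $0$ by (5.1) and dominated convergence.

Finally, $\sqrt nZ_n(h_w)=\sum_{r=1}^{N_w(n)}\eta_r^w$, where $N_w(n)$ is independent of $\eta^w$ and has mean $n2^{-j}$. By Lemma 4(b),

$$2^j\,\mathbb EZ_n(h_w)^2\le C\min\big(1,\,2^{-l}+2^j8^{m_l}/n\big)\qquad(l\ge1).$$

Let $s$ be the largest integer with $8^{2^ss^3}\le\sqrt n$. Then $2^s$ is of order $d_n^*$. For $j<s$, the choice $l=s-j$ gives the bound $C2^{j-s}$. For $j\ge s$, the bound $C$ is enough. ∎

## 6. PROOFS OF THE APPLICATIONS

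### Proof of Theorem 3

Constants may now depend on $\omega$. Put $\theta_j=2^{j/2}\omega(2^{-j})$. Consecutive $\theta_j$ are comparable. Hence (2.3) means $\sum\theta_j<\infty$, and (2.4) means

$$\lim_{J\to\infty}\sum_{\log_2J\le j\le J}\theta_j=0.\tag{6.1}$$

Let $\Lambda_w$ be the tent function of height $1$ on the dyadic interval coded by $w$. The $\Lambda_w$ with $|w|=j$ form a $(2^j,1/3)$-system, and $\|\Lambda_w\|_2^2=2^{-j}/3$.

Regularity gives $\sum_j\omega(2^{-j})\min(1,2^jt)\le C\omega(t)$. So, for any choice of signs, the function $c\sum_{j_1\le|w|\le j_2}\pm\,\omega(2^{-|w|})\Lambda_w$ belongs to $\mathcal F_\omega$ and is bounded by $\omega(2^{-j_1})$. Consequently,

$$\sum_{j=j_1}^{j_2}\omega(2^{-j})\sum_{|w|=j}|Z_n(\Lambda_w)|\le C\sup\big\{|Z_n(f)|:f\in\mathcal F_\omega,\ \|f\|_\infty\le\omega(2^{-j_1})\big\}.\tag{6.2}$$

*Proof of* (i). – The class $\mathcal F_\omega$ is covered by $\exp(C2^j)$ uniform balls of radius $C\omega(2^{-j})$. To see this, round the values at the points $k2^{-j}$ to multiples of $\omega(2^{-j})$, and code their increments. Thus (2.3) implies (1.1), which implies the uniform CLT by Doukhan, Massart and Rio (1995).

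Conversely, assume the uniform CLT. By the same theorem, any finite family of the $Z_n(\Lambda_w)$ converges to a Gaussian vector $(Z(\Lambda_w))$ with covariance $\Gamma$. By (6.2), the sums

$$V_k=\sum_{|w|\le k}\omega(2^{-|w|})|Z(\Lambda_w)|$$

are bounded in probability, uniformly in $k$. Since $\mathbb EV_k^2\le\frac\pi2(\mathbb EV_k)^2$, the Paley–Zygmund inequality gives $\sup_k\mathbb EV_k<\infty$.

Put $c_{w,k}=|\operatorname{Cov}(\Lambda_w(\xi_0),\Lambda_w(\xi_k))|$. For each $j$, the function $\sum_{|w|=j}\pm\Lambda_w(x)\Lambda_w(y)$ is bounded by $1$, so $\sum_{|w|=j}c_{w,k}\le2\beta_k$. By nonnegativity of $\Lambda_w$, for every $g\ge1$,

$$\Gamma(\Lambda_w,\Lambda_w)\ge2^{-j}/3-2g4^{-j}-2\sum_{k\ge g}c_{w,k}.$$

Choose $g$ with $\sum_{k\ge g}\beta_k\le1/96$. For $j$ large, at least half of the words of length $j$ then have $\Gamma(\Lambda_w,\Lambda_w)\ge2^{-j}/6$. Hence $\sup_k\mathbb EV_k<\infty$ forces $\sum\theta_j<\infty$.

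*Proof of* (ii). – Assume the uniform CLT. The class $\mathcal F_\omega$ is compact for the uniform norm, and $Z_n$ takes its values in the closed separable subspace $C(\mathcal F_\omega)$ of $\ell^\infty(\mathcal F_\omega)$. So $(Z_n)$ is tight in that space. By the Arzelà–Ascoli theorem, the right side of (6.2) tends to $0$ in probability whenever $n$ and $j_1$ tend to infinity.

Take $n=2^J$ and $2\log_2J\le j\le J/2$. Apply Theorem 1 and Remark (c) with $\varphi(x)=|x|\wedge1$. With probability tending to one, the left side of (6.2) is at least $c\sum\theta_j$, the sum being over this range. Hence

$$\sum_{2\log_2J\le j\le J/2}\theta_j\to0.$$

For $J$ large, two ranges of this form cover $[\log_2J,J]$. This proves (6.1).

Conversely, assume (6.1). In particular $\theta_j\to0$. Every $f\in\mathcal F_\omega$ has a Haar expansion $P(f)+\sum_wc_wh_w$, uniformly convergent on $[0,1[$, with $|c_w|\le\omega(2^{-|w|})$. Also $\sum_{|w|=j}|Z_n(h_w)|\le\sqrt n$ for every $j$. For the sequence of Theorem 2, we get

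$$\mathbb E\sup_{\mathcal F_\omega}|Z_n|\le C\sum_{2^j\le d_n^*}\theta_j\sqrt{\frac{2^j}{d_n^*}}+C\sum_{d_n^*<2^j\le n}\theta_j+\sum_{2^j>n}\theta_j\sqrt{\frac n{2^j}}.$$

The first and third sums tend to $0$ because $\theta_j\to0$. The second is covered by two ranges of the form (6.1). ∎

### Proof of Theorem 4

Fix a smooth, nonzero, radial function $\phi:\mathbb R^2\to[0,1]$ supported in the open unit disc. Put $\phi_{x,r}=\phi((\cdot-x)/r)$ and $X(x,r)=Z_n(\phi_{x,r})/(r\|\phi\|_2)$.

*The quadratic cost.* We use duality, as do Ambrosio, Stra and Trevisan (2019). Let $0<\delta<1/4$ and $K>0$. Let $x$ range over $S=[\delta,1-\delta]^2$ and $r$ over $[n^{-1/2+\delta},n^{-\delta}]$. Let $t(x,r)$ be the projection of $X(x,r)$ on $[-K,K]$, and put

$$V=\iint t(x,r)^2\,dx\,\frac{dr}r,\qquad F=\frac1{\|\phi\|_2}\iint t(x,r)\,\phi_{x,r}\,dx\,\frac{dr}{r^2}.$$

For each $r$ and $z$, the $\phi_{x,r}$ with $x\in S\cap(z+2r\mathbb Z^2)$ form a $(d,\kappa)$-system, with $\kappa$ fixed and $d$ of order $r^{-2}$. Apply Theorem 1 and Remark (c), and integrate over $z$ and $r$. This gives

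$$V\ge\big(\mathbb E(G^2\wedge K^2)-o_P(1)\big)(1-2\delta)^2\big(\tfrac12-2\delta\big)\log n.\tag{6.3}$$

Since $tX\ge t^2$, we have $Z_n(F)\ge V$. With the unitary Fourier transform in $x$,

$$\hat F(y)=\frac{2\pi}{\|\phi\|_2}\int\hat t(y,r)\hat\phi(ry)\,dr,\qquad \int_0^\infty|y|^2|\hat\phi(ry)|^2\,r\,dr=\frac{\|\phi\|_2^2}{2\pi}.$$

The Cauchy–Schwarz inequality and Plancherel's identity then give $\|\nabla F\|_2^2\le2\pi V$.

Put $f=F/(2\pi\sqrt n)$. Its Hessian has norm at most $\varepsilon_n=CKn^{-\delta}$. By Taylor's formula,

$$2\big(f(x)-f(y)\big)\le|\nabla f(y)|^2+(1+\varepsilon_n)|x-y|^2 .$$

Integrating against an optimal coupling of $P_n$ and $P$ yields

$$(1+\varepsilon_n)W_2^2(P_n,P)\ge2(P_n-P)(f)-\|\nabla f\|_2^2\ge\frac V{2\pi n}.$$

We conclude from (6.3), with $\delta$ small and $K$ large.

*The linear cost.* We use the stopping construction of Ajtai, Komlós and Tusnády (1984). Let $j$ run over the $k$ integers in $[\frac18\log_2n,\frac14\log_2n]$. For a dyadic square $Q$ of side $2^{-j}$ and centre $x$, put $\phi_Q=\phi_{x,2^{-j-1}}$.

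Starting from the zero function, define

$$F_j=F_{j-1}+g_j,\qquad g_j=2^{-j}\sum_{Q\text{ active}}\operatorname{sign}(Z_n(\phi_Q))\,\phi_Q .$$

Here a square $Q$ of level $j$ is *active* if $|\nabla F_{j-1}|\le\lambda\sqrt k$ on $Q$.

We have $|g_j|\le2^{-j}$, $|\nabla g_j|\le C$ and $|\nabla^2g_j|\le C2^j$. Integration by parts gives $|\int\nabla g_i\cdot\nabla g_j|\le C2^{-|i-j|}$, so $\|\nabla F_j\|_2^2\le Ck$. Also, $\nabla F_{j-1}$ oscillates by at most $C$ on each square of level $j$. By Chebyshev's inequality, if $\lambda$ is a large enough universal constant, at most a quarter of the squares of each level are inactive.

The final function $F$ satisfies $|\nabla F|\le\lambda\sqrt k+C$, as one sees by considering at each point the last active level. Apply Theorem 1 with $\varphi(x)=|x|\wedge1$, and note that $\mathbb E\varphi(G)>1/2$. Then $Z_n(F)\ge ck$ with probability tending to one, and so $\sqrt n\,W_1(P_n,P)\ge c\sqrt k$. ∎

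## 7. APPENDIX

### A. Properties of the functional $\Delta_v$

*Proof of Lemma 1.* – The choice $N=X$, with $G$ independent of $X$, gives $\Delta_v\le v$. Mixing representations gives convexity, and the rest of (a) is clear. For (b), move the means of the errors into $N$, and add two independent representations.

For (c), assume $v=1$ and $\tau=\|\mu-\mu'\|>0$. Take a representation $X=G+N+R$ of $\mu$. After enlarging the probability space, there is an event $B_0$ of probability $1-\tau$ such that $\mathbb P(X\in\cdot\,;B_0)\le\mu'$.

Put $t=4\sqrt{C_1\log(e/\tau)}$, where $C_1\ge1$ is a universal constant chosen below. Let $B=B_0\cap\{|R|\le t\}$ and $p=\mathbb P(B^c)$. Then

$$\tau\le p\le\tau+\mathbb P(|R|>t).$$

Given $N$, let $(\tilde G,\tilde B)$ be a conditionally independent copy of $(G,B)$. Put $G'=G$ on $\tilde B$ and $G'=\tilde G$ on $\tilde B^c$. For any bounded $\varphi$,

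$$\mathbb E(\varphi(G')\mathbf 1_B\mid N)=\mathbb P(B\mid N)\big[\mathbb E(\varphi(G)\mathbf 1_B\mid N)+\mathbb E(\varphi(G)\mathbf 1_{B^c}\mid N)\big]=\mathbb P(B\mid N)\,\mathbb E\varphi(G).$$

Thus, conditionally on $B$, the variable $G'$ is standard normal and independent of $N$. We have $X=G'+N+R'$, with $R'=R+(G-\tilde G)\mathbf 1_{\tilde B^c}$.

Since $G$ and $\tilde G$ are standard normal and $\mathbb P(\tilde B^c)=p$, we can choose $C_1$ so that

$$\mathbb E((G-\tilde G)^2;\tilde B^c)\le C_1p\log(e/p)\le pt^2/16 .$$

As $|R|\le t$ on $B$, it follows that $\mathbb E(R'^2;B)\le\mathbb E(R^2;B)+pt^2/2+pt^2/16$.

The law $\mu'$ is a mixture of $\mathcal L(X\mid B)$ and of another law, which has weight $p$. By (a),

$$\Delta_1(\mu')\le\mathbb E(R'^2;B)+p\le\mathbb E(R^2;B)+pt^2\le\mathbb ER^2+\tau t^2 .$$

The last step uses $t^2\,\mathbb P(|R|>t)\le\mathbb E(R^2;|R|>t)$. ∎

### B. A sequence of signs with small variance and small information

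*Proof of Lemma 4.* – We split the times into layers, and let each layer correct the fluctuations of the preceding ones.

*The filters.* Let $b^l$ be the average of the uniform laws on $\{1,\dots,2^k\}$, over $2m_l<k\le3m_l$. Then $b_s^l\le\min(4^{-m_l},2/(sm_l))$, so that

$$\sum_s(b_s^l)^2\le4^{-m_l},\qquad \sum_ss(b_s^l)^2\le2/m_l.\tag{7.1}$$

At a frequency $x\in[-\pi,\pi]$, the Fourier transform of the uniform law on $\{1,\dots,2^k\}$ is within $2^k|x|$ of $1$, and within $\pi/(2^k|x|)$ of $0$. Hence $\hat b^l(x)$ is within $9/m_l$ of the segment $[0,1]$, and

$$|1-\hat b^l|\le1+9/m_l.\tag{7.2}$$

*The construction.* Let the variables $\lambda_r$ and $U_r$, $r\in\mathbb Z$, all be independent. Take $U_r$ uniform on $[-1,1]$, and $\mathbb P(\lambda_r=l)=p_l=2^{-l-1}$ for $l\ge0$.

By induction on $l$, define $\eta_r=\operatorname{sign}(u_r^l-U_r)$ on $\{\lambda_r=l\}$, and put $Y_r^l=\eta_r\mathbf 1_{\lambda_r\le l}$. Here $u^0=0$. For $l\ge1$, $u_r^l$ is the projection on $[-\frac12,\frac12]$ of $-v_r^l/p_l$, where

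$$v_r^l=\sum_sb_s^l\,Y^{l-1}_{r-s}.$$

The sequence $\eta$ is a stationary function of the present and past of an independent sequence. It is therefore ergodic, with trivial past tail. Changing $U$ into $-U$ changes its sign. The sequences $Y^l$ and $v^l$ are centered and $R_l$-dependent, with $R_l=\sum_{k=1}^l8^{m_k}$.

*Proof of* (b). – For $l\ge1$, write

$$Y^l=(Y^{l-1}-b^l*Y^{l-1})+M^l+e^l,$$

where $M_r^l=\eta_r\mathbf 1_{\lambda_r=l}-p_lu_r^l$ and $e^l=v^l+p_lu^l$. The $M_r^l$ are martingale differences with variance at most $p_l$. The sequence $e^l$ is centered and $R_l$-dependent, and $|e_r^l|\le\mathbf 1\{|v_r^l|>p_l/2\}$.

We have $R_{l-1}+1\le3\cdot8^{m_l/2}$ and $p_l\ge1/(2m_l)$. Apply Hoeffding's inequality to $v_r^l$, after splitting it into $R_{l-1}+1$ sums of independent terms. With (7.1), this gives

$$(2R_l+1)\,\mathbb E(e_r^l)^2\le C8^{m_l}\exp\big(-c\,2^{m_l/2}/m_l^2\big)\le Cp_l .$$

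Let $(c_r)$ be finitely supported. The spectral representation and (7.2) now yield

$$\Big\|\sum c_rY_r^l\Big\|_2\le(1+9/m_l)\Big\|\sum c_rY_r^{l-1}\Big\|_2+C\sqrt{p_l}\,\|c\|_2.\tag{7.3}$$

The $Y_r^0$ are independent, and $\prod(1+9/m_l)\le e^9$. Hence, for every $l$,

$$\Big\|\sum c_rY_r^l\Big\|_2\le C\|c\|_2.\tag{7.4}$$

Letting $l\to\infty$ gives the bound $CN$ in (b).

Now take $c=\mathbf 1_{[1,N]}$. A shift by $s\le8^{m_l}$ changes $c$ by at most $\sqrt{2s}$ in $\ell^2$. By (7.4), the term $Y^{l-1}-b^l*Y^{l-1}$ contributes at most $C8^{m_l/2}$. Thus

$$\Big\|\sum_{r=1}^NY_r^l\Big\|_2\le C\big(8^{m_l/2}+\sqrt{Np_l}\big).$$

Applying (7.3) to all the later layers completes the proof of (b).

*Proof of* (a). – Given its past, the pair $(\lambda_r,\eta_r)$ equals $(l,\pm1)$ with probability $p_l(1\pm u_r^l)/2$. For $r\ge1$, define $\tilde u_r^l$ like $u_r^l$, but keep only the terms $s<r$ in $v_r^l$. The $\tilde u_r^l$ define a law for $(\lambda_r,\eta_r)_{r\ge1}$ that does not involve the times $r\le0$.

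The mutual information is at most the mean relative entropy of the conditional law of the future with respect to this fixed law. For two signs with means $u$ and $\tilde u$ in $[-\frac12,\frac12]$, the relative entropy is at most $\frac43(u-\tilde u)^2$. By the chain rule, (7.4) and (7.1),

$$\iota(0)\le\frac43\sum_{r\ge1}\sum_{l\ge1}p_l\,\mathbb E(u_r^l-\tilde u_r^l)^2\le C\sum_lp_l^{-1}\sum_{r\ge1}\sum_{s\ge r}(b_s^l)^2\le C\sum_l\frac{2^l}{m_l}.$$

Finally, let $h$ be the density of the joint law of the past and the future with respect to the product law. Under the product law, the conditional expectations $h_g$ of $h$ given $((\eta_r)_{r\le-g},(\eta_r)_{r>0})$ form a reverse martingale. It converges to $1$, because the past tail is trivial. Since $h\log h$ is integrable, the $h_g\log h_g$ are uniformly integrable. Their mean is $\iota(g)$, which therefore tends to $0$. ∎

## REFERENCES

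M. AJTAI, J. KOMLÓS and G. TUSNÁDY, On optimal matchings, *Combinatorica*, Vol. 4, 1984, pp. 259-264.

L. AMBROSIO, F. STRA and D. TREVISAN, A PDE approach to a 2-dimensional matching problem, *Probab. Th. Rel. Fields*, Vol. 173, 2019, pp. 433-477.

H. C. P. BERBEE, *Random walks with stationary increments and renewal theory*, Math. Centre Tracts 112, Amsterdam, 1979.

S. BOBKOV and M. LEDOUX, A simple Fourier analytic proof of the AKT optimal matching theorem, *Ann. Appl. Probab.*, Vol. 31, 2021, pp. 2567-2584.

N. DEB and D. MUKHERJEE, Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, preprint, 2024.

P. DOUKHAN, P. MASSART and E. RIO, The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 30, 1994, pp. 63-82.

P. DOUKHAN, P. MASSART and E. RIO, Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 31, 1995, pp. 393-427.

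J. HÁJEK, A characterization of limiting distributions of regular estimates, *Z. Wahrsch. Verw. Gebiete*, Vol. 14, 1970, pp. 323-330.

I. A. IBRAGIMOV and Y. A. ROZANOV, *Gaussian random processes*, Springer, New York, 1978.

K. MARTON, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory*, Vol. 32, 1986, pp. 445-446.

D. J. McDONALD, C. R. SHALIZI and M. SCHERVISH, Estimating β-mixing coefficients, arXiv:1103.0941, 2011.

M. OSSIANDER, A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.*, Vol. 15, 1987, pp. 897-919.

A. B. OWEN, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in *Monte Carlo and quasi-Monte Carlo methods in scientific computing*, Springer, 1995, pp. 299-317.

D. RADULOVIĆ and M. WEGKAMP, Weak convergence of stationary empirical processes, arXiv:1704.07873, 2017.

E. RIO, Processus empiriques absolument réguliers et entropie universelle, *Probab. Th. Rel. Fields*, Vol. 111, 1998, pp. 585-608.

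E. RIO, Upper bounds for minimal distances in the central limit theorem, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 45, 2009, pp. 802-817.

G. VIENNET, Inequalities for absolutely regular sequences: application to density estimation, *Probab. Th. Rel. Fields*, Vol. 107, 1997, pp. 467-492.
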